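# Distinct Distance Vectors and Controllability of Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much controllability is guaranteed in a diffusively coupled network when the distances to the leaders distinguish many of the agents. For connected undirected networks with $m\ge2$ leaders, positive weights, and at least $N$ distinct distance-to-leaders vectors, we show that the smallest possible rank of the controllability matrix lies between $\frac{m}{\mathrm e}N^{1/m}$ and $\frac{3m}{2}(N^{1/m}+3)$. This determines it up to an absolute constant factor. The upper estimate is realized by networks in which no two agents have the same distance vector. Its proof rests on a new combinatorial condition under which some positive weights make the rank small. For uniform weights and $m\ge4$, we also construct arbitrarily large networks whose $n$ agents have distinct distance vectors and whose rank is less than $m^2n^{2/(m-1)}$.

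## I. Introduction

Diffusive coupling is a standard model for robot teams, sensor networks, and opinion dynamics. Such systems are usually actuated at a few agents, the leaders, and their coupling strengths are seldom known exactly. One would therefore like to tell from the interaction graph how large the controllable subspace must be. This note concerns one statistic of the graph: the number of agents that can be told apart by their distances to the leaders.

Lower bounds on the dimension of the controllable subspace have been derived from distances [1], [2], from zero forcing [3], and from the two combined [4]. Upper bounds have come mainly from equitable partitions [2], [5], [6]. Yazıcıoğlu, Abbas, and Egerstedt [1] assigned to each node its distance-to-leaders (DL) vector, and bounded the rank of the controllability matrix from below by the length $\delta_{\mathcal L}$ of a longest suitably ordered sequence of these vectors. The computation of $\delta_{\mathcal L}$ is studied in [7].

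The number $\upsilon_{\mathcal L}$ of distinct DL vectors is at least $\delta_{\mathcal L}$ and is much easier to compute, so [1] asked whether it describes the rank better. Proposition 3.3 there shows that $\upsilon_{\mathcal L}$ is not itself a bound: on certain cycles with uniform weights and two leaders, all $n$ DL vectors differ, yet the rank is below $n$. That example leaves open how far the rank can fall. A counting argument from the theory of metric dimension [8] gives $\operatorname{rank}\ge\upsilon_{\mathcal L}^{1/m}$ for $m$ leaders.

Our main result is that the worst-case rank is of order $m\,\upsilon_{\mathcal L}^{1/m}$, uniformly in both parameters (Theorem 5.4). The lower bound is a short counting argument (Section III). Most of the work lies in showing that it cannot be improved beyond a constant factor, even when $\upsilon_{\mathcal L}=n$. In that case every equitable partition that isolates the leaders is trivial. We therefore develop an upper bound based on colored partitions (Section IV) and apply it to a family of lattice graphs (Section V). On this family, $\delta_{\mathcal L}$ is within $2m$ of the true minimum rank.

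The weights produced in this way are far from uniform. Section VI shows that uniform weights also allow a polynomial loss of rank with $\upsilon_{\mathcal L}=n$, although with a larger exponent. Section VII states what remains open.

## II. Preliminaries

### A. Graph Theory

Graphs are finite, simple, undirected, and connected unless stated otherwise. For $\mathcal G=(V,E)$ with $n$ nodes, $\operatorname{dist}(v,v')$ is the number of edges on a shortest path from $v$ to $v'$. Positive weights $w:E\to\mathbb R^+$ define the Laplacian $L$ by
$$(Lx)_v=\sum_{v'\sim v}w(v,v')(x_v-x_{v'}).$$
We write $[m]=\{1,\dots,m\}$ and $t^+=\max(t,0)$. Unit vectors are denoted by $\mathbf e_i$, the all-ones vector by $\mathbf 1$, and Euler's number by $\mathrm e$.

### B. Leader-Follower Networks

Let $\mathcal L=\{l_1,\dots,l_m\}$ be the leaders, and call the other nodes followers. The dynamics are $\dot x=-Lx+Bu$, where column $j$ of $B$ is the indicator vector of $l_j$. The controllability matrix is
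$$\Gamma=\begin{bmatrix}B&-LB&\cdots&(-L)^{n-1}B\end{bmatrix}.$$
Its range is the smallest $L$-invariant subspace containing the columns of $B$. Let $\gamma_{\mathcal L}$ be the minimum of $\operatorname{rank}(\Gamma)$ over all positive weights.

The DL vector of $v$ is $(\operatorname{dist}(v,l_j))_{j\in[m]}$, and $\upsilon_{\mathcal L}$ is the number of distinct DL vectors. The leaders *resolve* the graph if $\upsilon_{\mathcal L}=n$.

A sequence of vectors is *pseudo-monotonically increasing* (PMI) if each vector has a coordinate in which it is strictly smaller than all later vectors. Let $\delta_{\mathcal L}$ be the greatest length of a PMI sequence of DL vectors. We use the following result.

**Theorem 2.1** ([1, Theorem 3.2]). *For every connected graph and every leader set, $\gamma_{\mathcal L}\ge\delta_{\mathcal L}$.*

## III. Distinct DL Vectors and Controllability

We first bound the size of a set that contains no long PMI sequence. The recursion is the one familiar from Sauer's lemma [9].

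**Lemma 3.1.** *If a finite set $S\subset\mathbb R^m$ contains no PMI sequence longer than $t$, then $|S|\le\binom{t+m-1}{m}$.*

*Proof.* The claim is immediate if $t=0$, $m=1$, or $S$ is empty. Otherwise, let $S_0$ consist of the vectors of $S$ with the smallest first entry, and let $S_1=S\setminus S_0$.

Any vector of $S_0$ can be placed in front of a PMI sequence from $S_1$. Hence $S_1$ has no PMI sequence longer than $t-1$. Deleting the first entry maps $S_0$ injectively onto a subset of $\mathbb R^{m-1}$ with no PMI sequence longer than $t$. By induction on $m+t$,
$$|S|\le\binom{t+m-2}{m}+\binom{t+m-2}{m-1}=\binom{t+m-1}{m}.\qquad\blacksquare$$

**Theorem 3.2.** *Every connected network with $m$ leaders satisfies*
$$\upsilon_{\mathcal L}\le m+\binom{\delta_{\mathcal L}-1}{m}.\tag{1}$$
*Consequently, for all positive weights,*
$$\operatorname{rank}(\Gamma)\ge\delta_{\mathcal L}\ge\max\Big\{\frac m{\mathrm e}\,\upsilon_{\mathcal L}^{1/m},\ \log_2\upsilon_{\mathcal L}\Big\}.\tag{2}$$

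*Proof.* Only $l_j$ has a zero in coordinate $j$, so the $m$ DL vectors of the leaders can be placed in front of any PMI sequence of followers. Thus $\delta_{\mathcal L}\ge m$, and no PMI sequence of followers is longer than $\delta_{\mathcal L}-m$. Lemma 3.1 gives (1).

The right side of (1) is at most $\sum_{i=0}^m\binom{\delta_{\mathcal L}}{i}$. This sum is at most $2^{\delta_{\mathcal L}}$ and at most $(\mathrm e\,\delta_{\mathcal L}/m)^m$. Theorem 2.1 now gives (2). $\blacksquare$

**Remark 3.1** (Directed Networks). Theorem 2.1 extends to strongly connected directed networks [1, Remark 3.1], so Theorem 3.2 does too.

## IV. An Upper Bound from Colored Partitions

The usual way to certify a small rank is to find a partition, with each leader in its own cell, such that the vectors constant on cells form an $L$-invariant subspace. Each column of $L^iB$ is then constant on cells. The distance from $v$ to $l_j$ is the first $i$ with $(L^iB)_{vj}\ne0$ [1, Lemma 3.1], so nodes in a common cell have equal DL vectors. Such a partition therefore never has fewer than $\upsilon_{\mathcal L}$ cells. The partitions below are not subject to this restriction.

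Consider an ordered partition $(C_1,\dots,C_r)$ of $V$ into nonempty cells. Each cell $C_s$ has a color $\kappa(s)\in[m]$, which its nodes inherit. Let $s(v)$ be the index of the cell containing $v$, and call $v'$ *earlier* than $v$ if $s(v')<s(v)$.

**Definition 4.1** (Rainbow Partition). The partition is *rainbow* if $C_j=\{l_j\}$ and $\kappa(j)=j$ for $j\in[m]$, and every other cell is of one of two types:

- (A) Each node of the cell has earlier neighbors of all $m$ colors.
- (B) The cell is a single node that has an earlier neighbor of its own color.

*Example.* Take the $4\times4$ grid with both diagonals in every square, and color its nodes like a chessboard. Let the leaders be the two middle nodes of the top row. The two middle nodes of the second row can follow as singleton cells of type (A). After them, all remaining nodes of the first three rows have earlier neighbors of both colors, so they need only two cells, one per color. The last row needs two more. This gives a rainbow partition with eight cells.

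Fix a rainbow partition and a type for each follower cell. Give each follower $v$ a set $P(v)$ of *parents*: one earlier neighbor of each color for type (A), and one earlier neighbor of its own color for type (B).

**Lemma 4.1.** *There are vectors $\phi_1,\dots,\phi_r\in\mathbb R^m$, with $\phi_j=\mathbf e_j$ for $j\in[m]$, and numbers $\bar\omega_{vv'}>0$, such that every follower $v$ satisfies*
$$\sum_{v'\in P(v)}\bar\omega_{vv'}=1,\qquad\sum_{v'\in P(v)}\bar\omega_{vv'}\,\phi_{s(v')}=\phi_{s(v)}.\tag{3}$$
*Moreover, if $v$ lies in a cell of type (A), the vectors $\phi_{s(v')}$, $v'\in P(v)$, form a basis of $\mathbb R^m$.*

*Proof.* Put $o=\mathbf 1/m$ and $\phi_s=o+\theta_s(\mathbf e_{\kappa(s)}-o)$, where $\theta_s>0$ is defined recursively. Take $\theta_s=1$ for $s\le m$. For type (B), take the value of the parent's cell, so that (3) holds with coefficient one. For type (A), take $\theta_s=\frac12\min_{t<s}\theta_t$.

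Let $v$ lie in a cell of type (A), and let $v_j$ be its parent of color $j$. Then
$$\sum_{j=1}^m\frac{\phi_{s(v_j)}-o}{\theta_{s(v_j)}}=\sum_{j=1}^m(\mathbf e_j-o)=0.$$
Hence $o$ is a convex combination of the vectors $\phi_{s(v_j)}$ with positive coefficients. Their span contains $o$ and every $\mathbf e_j-o$, so they form a basis. Finally, $\phi_{s(v)}$ lies strictly between $o$ and the vector of the parent that shares the color of $v$. It is therefore also a convex combination with positive coefficients. $\blacksquare$

**Theorem 4.2.** *If a network has a rainbow partition with $r$ cells, then $\gamma_{\mathcal L}\le r$.*

We attach each cell to the earlier ones much more weakly than those are attached to each other, and then correct the weights by the implicit function theorem. Using that theorem to introduce small entries while keeping spectral data fixed is the idea of the Jacobian method in inverse eigenvalue problems [10], [11].

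*Proof.* It suffices to find positive weights and matrices $X\in\mathbb R^{n\times r}$ and $Q\in\mathbb R^{r\times r}$ such that
$$LX=XQ\quad\text{and the first $m$ columns of $X$ form }B.\tag{4}$$
The range of $X$ is then invariant and contains the range of $\Gamma$. Below, vectors in $\mathbb R^r$ are rows.

*1) Unknowns.* Choose a representative in each follower cell, and call the other followers *free*. Free followers lie in cells of type (A). Every follower owns $r$ scalar unknowns:

- The representative of $C_s$ owns a vector $q_s\in\mathbb R^r$.
- A free follower $v$ owns $\xi_{v,t}$ for $m<t\le r$, and $\omega_{vv'}$ for its $m$ parents $v'$.

For a representative $v$, we fix $\omega_{vv'}=\bar\omega_{vv'}$, $\xi_{v,s(v)}=1$, and $\xi_{v,t}=0$ for $t\ne s(v)$.

Let $\varepsilon$ be a parameter. The edge from a follower $v$ to a parent $v'$ gets weight $\varepsilon^{s(v)}\omega_{vv'}$, and every other edge gets weight $\varepsilon^{r+1}$. Define the rows of $X$ by
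$$X_{l_j}=\mathbf e_j,\qquad X_v=\sum_{t>m}\varepsilon^{(s(v)-t)^+}\xi_{v,t}\,\mathbf e_t\quad(v\notin\mathcal L).$$
Define the rows of $Q$ by $Q_j=(LX)_{l_j}$ for $j\le m$ and $Q_t=\varepsilon^tq_t$ for $t>m$.

The first $m$ columns of $X$ form $B$, and the leader rows of $LX=XQ$ hold automatically. For a follower $v\in C_s$, dividing row $v$ of $LX-XQ$ by $\varepsilon^s$ gives
$$F_v=\sum_{v'\sim v}\varepsilon^{-s}w(v,v')(X_v-X_{v'})-\sum_{t>m}\varepsilon^{(t-s)^+}\xi_{v,t}\,q_t.$$
This is a polynomial in $\varepsilon$ and the unknowns. The equations $F_v=0$ form a square system. At $\varepsilon=0$, only the edges from $v$ to its parents contribute:
$$F_v=\sum_{v'\in P(v)}\omega_{vv'}(X^0_v-X^0_{v'})-\sum_{m<t\le s}\xi_{v,t}\,q_t,\tag{5}$$
where $X^0_{l_j}=\mathbf e_j$ and $X^0_v=\sum_{t\ge s(v)}\xi_{v,t}\mathbf e_t$ for followers.

*2) A solution at $\varepsilon=0$.* Take $\omega=\bar\omega$, $\xi_{v,s(v)}=1$, and $\xi_{v,t}=0$ for $t>s(v)$. Then $X^0_v=\mathbf e_{s(v)}$ for all $v$. Put
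$$p_v=\mathbf e_{s(v)}-\sum_{v'\in P(v)}\bar\omega_{vv'}\,\mathbf e_{s(v')},$$
and let $q_s=p_v$ for the representative $v$ of $C_s$. This solves the equations of the representatives.

Let $\Phi:\mathbb R^r\to\mathbb R^m$ be the linear map sending $\mathbf e_t$ to $\phi_t$. Put $U_s=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_s)$ and $K_s=U_s\cap\ker\Phi$. For $s\ge m$ we have $\dim K_s=s-m$. By (3), $\Phi(p_v)=0$, so $q_t\in K_t\setminus U_{t-1}$. Hence $q_{m+1},\dots,q_s$ is a basis of $K_s$.

For a free follower $v\in C_s$, equation (5) now reads
$$F_v=p_v-q_s-\sum_{m<t<s}\xi_{v,t}\,q_t.$$
Since $p_v-q_s\in K_{s-1}$, the remaining $\xi_{v,t}$ can be chosen to make it vanish.

*3) The Jacobian.* Order the followers by cell, with the representative first in each cell. Expression (5) involves only unknowns owned by $v$ or by followers preceding it. The Jacobian at our solution is therefore block triangular, with $r\times r$ diagonal blocks. The block of a representative is $-I$. For a free follower $v\in C_s$, the block consists of the vectors
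$$\frac{\partial F_v}{\partial\omega_{vv'}}=\mathbf e_s-\mathbf e_{s(v')},\qquad
\frac{\partial F_v}{\partial\xi_{v,t}}=\begin{cases}-q_t,&m<t<s,\\ \mathbf e_s-q_s,&t=s,\\ \mathbf e_t,&t>s.\end{cases}$$

Their span contains $K_{s-1}$ and $p_v=\sum_{v'}\bar\omega_{vv'}(\mathbf e_s-\mathbf e_{s(v')})$. It thus contains $q_s$, then $\mathbf e_s$, and then $\mathbf e_{s(v')}$ for every parent $v'$. By Lemma 4.1, $\Phi$ maps these last $m$ vectors to a basis of $\mathbb R^m$, so together with $K_{s-1}$ they span $U_{s-1}$. The span also contains $\mathbf e_t$ for $t>s$, and so it is all of $\mathbb R^r$.

The Jacobian is therefore nonsingular, and the implicit function theorem extends the solution to small $\varepsilon>0$. By continuity, all $\omega_{vv'}$ stay positive. This gives (4) with positive weights. $\blacksquare$

## V. Tightness of the Lower Bound

We now construct resolved networks that have short rainbow partitions. They are a variant of the lattice graphs used by Hernando, Mora, Pelayo, Seara, and Wood [12] to maximize the order of a graph with given diameter and metric dimension.

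**Definition 5.1** (The Network $\mathcal G_{m,a}$). Let $m\ge2$ and $a\ge1$ be integers. The nodes are the following points of $\mathbb Z^m$.

- The *core* consists of the cube $\{0,\dots,2a\}^m$ and, for $j\in[m]$ and $1\le h\le a$, the box
$$\Omega_{j,h}=\{y:\ y_j=-h,\ \ h-1\le y_i\le2a-h\text{ for }i\ne j\}.$$
- For $j\in[m]$ and $1\le h\le a+1$, the *tail node* $z_{j,h}$ has entry $-h$ in coordinate $j$ and entry $h-2$ elsewhere. All the $z_{j,1}$ are the single node $-\mathbf 1$.

Distinct nodes are adjacent if they differ by at most one in every coordinate. The leaders are $l_j=z_{j,a+1}$.

A core node has at most one negative entry, and no tail node belongs to the core.

**Lemma 5.1.** *Every node $y$ of $\mathcal G_{m,a}$ satisfies $\operatorname{dist}(y,l_j)=y_j+a+1$. In particular, the graph is connected and the leaders resolve it.*

*Proof.* An edge changes $y_j$ by at most one, and $l_j$ is the only node attaining the minimum value $y_j=-a-1$. It suffices to give each $y\ne l_j$ a neighbor whose $j$th entry is $y_j-1$.

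- From $z_{j,h}$ with $h\le a$, move to $z_{j,h+1}$. From $z_{i,h}$ with $i\ne j$ and $h\ge2$, move to $z_{i,h-1}$.
- From a core node with $y_j\ge1$, decrease $y_j$ by one, and increase the negative entry by one if there is one. The result is in the core.
- From a core node with $y_j=-h$ and $0\le h<a$, decrease $y_j$ by one. The other entries lie in $[h-1,2a-h]$. Moving each to the nearest integer in $[h,2a-h-1]$ gives a neighbor in $\Omega_{j,h+1}$.
- A core node with $y_j=-a$ has its other entries in $\{a-1,a\}$, so it is adjacent to $l_j$. $\blacksquare$

For a core node $y$, let $t(y)=\max_i|y_i|$. Define the *color* of $y$ as the number of its entries that have the same parity as $t(y)$. This number lies in $[m]$.

**Lemma 5.2.** *Let $y$ be a core node of color $p$ with $t(y)=t\ge2$. For each $c\in[m]$, it has a core neighbor $y'$ of color $c$ such that $t(y')=t$ if $c<p$, and $t(y')=t-1$ if $c\ge p$.*

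*Proof.* Let $A$ be the set of the $p$ indices whose entries have the parity of $t$, and choose $i^*\in A$ with $|y_{i^*}|=t$. If $c<p$, let $J$ consist of $p-c$ indices of $A\setminus\{i^*\}$. If $c\ge p$, let $J$ consist of $A$ and $m-c$ further indices.

We obtain $y'$ by changing each entry indexed by $J$ by one. First, increase the negative entry if it exists and its index is in $J$. Let $h$ be the absolute value of the negative entry after this step, with $h=0$ if there is none, and put $\lambda=(h-1)^+$. The originally nonnegative entries lie in $[\lambda,2a-h]$, an interval containing at least two integers. Each of them whose index is in $J$ is decreased if it exceeds $\lambda$, and is otherwise increased to $\lambda+1=\max(h,1)$. Thus $y'$ is a core neighbor of $y$.

Suppose $c<p$. Entry $i^*$ is unchanged and $\max(h,1)\le t$, so $t(y')=t$. Exactly $p-|J|=c$ entries have the parity of $t$.

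Suppose $c\ge p$. Every entry of absolute value $t$ has its index in $J$ and moves toward zero. In particular $h\le t-1$, so $\max(h,1)\le t-1$ and $t(y')=t-1$. The entries with the parity of $t-1$ are the $p$ entries indexed by $A$ and the $c-p$ entries outside $J$. So the color is $c$. $\blacksquare$

**Theorem 5.3.** *For all $m\ge2$ and $a\ge1$, the network $\mathcal G_{m,a}$ satisfies $\upsilon_{\mathcal L}=n>(2a+1)^m$ and*
$$3ma+m+1\le\delta_{\mathcal L}\le\gamma_{\mathcal L}\le3ma+3m.\tag{6}$$

*Proof.* The first claim follows from Lemma 5.1. For the upper bound, we construct a rainbow partition. Core nodes have the colors defined above, $z_{j,h}$ has color $j$ for $h\ge2$, and $-\mathbf 1$ has color $m$. The cells are listed in the following order, with empty cells omitted.

1. The leaders, followed by the nodes $z_{j,h}$ for $h=a,a-1,\dots,2$, are singleton cells. Each of these followers is adjacent to $z_{j,h+1}$ and so is of type (B). This uses $ma$ cells.

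2. For each $j$, let $f_j$ have entry $-1$ in coordinate $j$, ones before it, and zeros after it. It has color $j$ and is adjacent to $z_{j,2}=-2\mathbf e_j$. Next, choose $g_j\in\{0,1\}^m$ with $j$th entry zero and color $j$: it has $j$ ones if $j<m$, and $g_m=0$. It is adjacent to $f_j$. The $f_j$, followed by the $g_j$, form $2m$ cells of type (B).

3. The remaining nodes of $\{0,1\}^m$ are adjacent to all of $g_1,\dots,g_m$. Grouped by color, they form at most $m$ cells of type (A).

4. Each remaining core node with $t(y)=1$ has some entry $y_j=-1$. It is adjacent to all nodes of $\{0,1\}^m$ whose $j$th entry is zero, and these include every color. The node $-\mathbf 1$ is adjacent to every $z_{j,2}$. Grouped by color, these nodes form at most $m$ cells of type (A).

5. For $t=2,\dots,2a$ in turn, group the core nodes with $t(y)=t$ by increasing color. By Lemma 5.2, this gives at most $m(2a-1)$ cells of type (A).

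There are at most $3ma+3m$ cells, and Theorem 4.2 gives the upper bound.

For the lower bound, Lemma 5.1 lets us use the points themselves in place of their DL vectors. List
$$z_{j,a+1},\dots,z_{j,2},-\mathbf e_j\qquad\text{for }j=1,\dots,m\text{ in turn}.$$
Each of these points is smaller than all later ones in coordinate $j$. Append a lattice path from $0$ to $2a\mathbf 1$ that increases one coordinate by one at each step. Each point on the path is smaller than all later ones in the coordinate of its next step. This is a PMI sequence of length $m(a+1)+2ma+1$. $\blacksquare$

Let $\rho(m,N)$ be the minimum of $\operatorname{rank}(\Gamma)$ over all connected undirected networks with $m$ leaders, positive weights, and $\upsilon_{\mathcal L}\ge N$. Thus $\rho$ is the best possible lower bound on the rank that depends only on $m$ and $\upsilon_{\mathcal L}$ and is nondecreasing in $\upsilon_{\mathcal L}$.

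**Theorem 5.4.** *For all $m\ge2$ and $N\ge1$,*
$$\frac m{\mathrm e}\,N^{1/m}\ \le\ \rho(m,N)\ \le\ \frac{3m}2\big(N^{1/m}+3\big).$$
*The same bounds hold if the minimum is restricted to networks resolved by their leaders.*

*Proof.* The lower bound follows from (2). For the upper bound, take the least $a\ge1$ with $2a+1\ge N^{1/m}$. Then $2a+1\le N^{1/m}+2$. By Theorem 5.3, $\mathcal G_{m,a}$ is resolved, has more than $N$ nodes, and has $\gamma_{\mathcal L}\le\frac{3m}2(2a+2)$. $\blacksquare$

The logarithmic bound in (2) also has the right order. With $a=1$, Theorem 5.3 gives resolved networks with $\gamma_{\mathcal L}\le6m<6\log_3n$. Distinct DL vectors are necessary for the test of [1] to certify complete controllability, but by themselves they can guarantee only logarithmically many dimensions.

By (6), the gap between $\delta_{\mathcal L}$ and $\upsilon_{\mathcal L}$ on these networks is not a weakness of PMI sequences. No lower bound valid for all positive weights, whatever graph information it uses, can exceed $\delta_{\mathcal L}$ on them by $2m$ or more.

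**Remark 5.1.** The proof of Proposition 4.1 in the arXiv version of [7] uses the estimate that $\upsilon_{\mathcal L}$ distinct vectors yield a PMI sequence of length at least $\upsilon_{\mathcal L}/m$. Theorem 5.3 shows that this estimate fails for every $m\ge2$ when $a$ is large.

## VI. Networks with Uniform Weights

The cycle example of [1] has uniform weights, so it is natural to ask how much of the loss survives when $w\equiv1$. If DL vectors may repeat, the exponent $1/m$ remains optimal.

**Proposition 6.1.** *For all $m\ge2$ and $k\ge1$, there is a network with $m$ leaders and $w\equiv1$ such that $\upsilon_{\mathcal L}=\binom{k+m}m$ and $\operatorname{rank}(\Gamma)\le m(k+1)$.*

*Proof.* Take the Hamming graph on $\{0,\dots,m\}^k$, in which words are adjacent if they differ in one position. Let $l_j$ be the constant word with letter $j$. The distance from a word to $l_j$ is $k$ minus the number of occurrences of $j$, which gives the stated $\upsilon_{\mathcal L}$. The functions of this number form an $L$-invariant space of dimension $k+1$ containing the indicator of $l_j$. The sum of these $m$ spaces contains the range of $\Gamma$. $\blacksquare$

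Requiring $\upsilon_{\mathcal L}=n$ as well is more delicate. The next construction gives each leader its own small invariant subspace, while the leaders together resolve the graph.

**Theorem 6.2.** *For every $m\ge4$, there are arbitrarily large connected networks with $m$ leaders, $w\equiv1$, and $\upsilon_{\mathcal L}=n$ such that*
$$\operatorname{rank}(\Gamma)<m^2n^{2/(m-1)}.$$

*Proof.* Let $k\ge m$ be a power of two, and put $q=m-2$.

*1) Construction.* Form a tree $T$ from a path of $k$ nodes, the *spine*, and $m$ further paths of $k$ nodes each, the *legs*. Attach the legs at distinct spine nodes, with legs $m-1$ and $m$ at the two ends. The nodes of a leg have depths $1,\dots,k$, and $\tau_j$ denotes the node of depth $k$ on leg $j$. The distances to $\tau_{m-1}$ and $\tau_m$ determine a node of $T$: their difference gives its projection onto the path between these two nodes, and their sum gives its distance from that path.

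A *dyadic interval of level $\sigma$* is a set $\{i2^\sigma,\dots,(i+1)2^\sigma-1\}\subseteq\{0,\dots,k-1\}$ with $i$ an integer. For $b\in T$ and $j\in[q]$, let $\sigma_j(b)=\lfloor\log_2h\rfloor$ if $b$ has depth $h$ on a leg other than leg $j$, and let $\sigma_j(b)=0$ otherwise.

The nodes of $\mathcal G$ are the tuples $v=(b,I_1,\dots,I_q)$ in which each $I_j$ is a dyadic interval of level $\sigma_j(b)$. We say that $v$ lies *over* $b$. There are two kinds of edges.

- Nodes over adjacent $b,b'\in T$ are joined if $I_j\cap I'_j\ne\emptyset$ for every $j$.
- For $j\le q$, the nodes over $\tau_j$ differ only in $I_j=\{x\}$. They are joined in a path in the order $x=0,\dots,k-1$.

For $j\le q$, let $l_j$ be the node over $\tau_j$ with $x=0$. For $j>q$, let $l_j$ be the unique node over $\tau_j$. There are $k^q$ nodes over each spine node, so $n\ge k^{m-1}$.

*2) The leaders resolve $\mathcal G$.* Every path of $T$ starting at $b$ lifts to a path starting at any given node over $b$. Hence $\mathcal G$ is connected, and $\operatorname{dist}(v,l_j)=\operatorname{dist}_T(b,\tau_j)$ for $j>q$. These two distances determine $b$. For $j\le q$, we claim that
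$$\min I_j-|I_j|<\operatorname{dist}(v,l_j)-\operatorname{dist}_T(b,\tau_j)\le\min I_j.\tag{7}$$
The ranges in (7) are disjoint for different intervals of the same level. So the claim implies that the DL vector determines $v$.

For the right inequality, lift the path from $b$ to $\tau_j$, always choosing the $j$th interval that contains the number $\min I_j$. Then walk to $l_j$ along the path over $\tau_j$.

For the left inequality, define $\eta(v)=\min I_j-(h-|I_j|)$ if $b$ has depth $h$ on a leg other than leg $j$ and $I_j$ is the upper half of a dyadic interval. Otherwise define $\eta(v)=\min I_j$. In the first case $|I_j|\le h<2|I_j|$, so always $\eta(v)>\min I_j-|I_j|$.

Consider an edge of the first kind from $v$ to $v'$, directed away from $\tau_j$ in $T$.

- If the level of the $j$th interval does not change, then $I_j'=I_j$, and $\eta$ drops by zero or one.
- If the level increases, then $h=2|I_j|-1$, the interval $I_j$ is half of $I'_j$, and $\eta(v')=\min I'_j$. Here $\eta(v)$ equals $\min I'_j$ for the lower half and $\min I'_j+1$ for the upper half.

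In both cases, $\psi(v)=\operatorname{dist}_T(b,\tau_j)+\eta(v)$ changes by at most one. The same holds along edges of the second kind. Since $\psi(l_j)=0$, we get $\operatorname{dist}(v,l_j)\ge\psi(v)$, which proves (7).

*3) The rank.* For $j\le q$, let $W_j$ be the space of vectors whose entry at $v$ depends only on $(b,I_j)$. This space is $L$-invariant, for three reasons. Along edges of the first kind, the number of neighbors of $v$ with a prescribed pair $(b',I'_j)$ depends only on that pair and $(b,I_j)$. Edges of the second kind over $\tau_i$ with $i\ne j$ join nodes with equal entries, and so contribute nothing. Over $\tau_j$, the pair $(b,I_j)$ determines the node.

The space $W_j$ contains the indicators of $l_j$, $l_{m-1}$, and $l_m$, and its dimension is at most $k|T|=(m+1)k^2$. Therefore
$$\operatorname{rank}(\Gamma)\le\dim(W_1+\dots+W_q)\le(m-2)(m+1)k^2<m^2n^{2/(m-1)}.\qquad\blacksquare$$

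**Remark 6.1** (Two Leaders). For $m=2$, two known facts about the three-peg Hanoi graph give a polynomial loss. Its $n=3^p$ nodes can be labeled by words $x\in\{0,1,2\}^p$ so that the distance to corner $j$ is $\sum_{i:x_i\ne j}2^{i-1}$ [13]. Hence two corners resolve it. Adding a loop at each corner gives a 3-regular graph with $3\cdot2^{p-1}-1$ distinct adjacency eigenvalues [14, Theorem 2.3], so $L$ has the same number of distinct eigenvalues. Each leader contributes at most that many dimensions, and thus $\operatorname{rank}(\Gamma)<3n^{\log_32}$.

## VII. Conclusion

For $m\ge2$ leaders and arbitrary positive weights, the number of distinct DL vectors guarantees a controllable subspace of dimension of order $m\,\upsilon_{\mathcal L}^{1/m}$. No larger order is possible, even when the leaders resolve the graph. The matching examples rely on rainbow partitions, which bound the minimum rank from above without requiring nodes of a cell to have equal DL vectors.

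Two gaps remain. We have not determined the leading constant in Theorem 5.4, which lies between $1/\mathrm e$ and $3/2$ as $N^{1/m}\to\infty$. For resolved networks with uniform weights and fixed $m\ge4$, the smallest possible exponent of $n$ lies between $1/m$ and $2/(m-1)$, and its exact value is open.
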